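\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\Jst}{J_{\mathrm{stat}}}
\newcommand{\Jfull}{J_{\mathrm{full}}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}

\title{Guaranteed Interventions on the Linear Threshold Model:\\ Uncomputability on Multigraphs and the Weak-Tie Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-cost interventions on the linear threshold model that must succeed on every large network with given statistics of degrees, thresholds and costs. We prove that, on directed multigraphs, the smallest sufficient budget is uncomputable. No algorithm approximates it to a precision given in the input, and no effective method certifies all the budgets that exceed it. This holds for every fixed rational target fraction in $(0,1)$, with thresholds at most one and type-dependent costs, whether the planner sees only the agent types or the whole network. The proof uses a degree distribution to simulate the subgroup tests behind the refutation of the Aldous--Lyons conjecture, and it relies on links of high multiplicity. We then consider networks in which each neighbor carries a vanishing share of an agent's links, such as simple networks of large degree. For finitely many types and continuous costs, we determine the limiting budget of type-based interventions exactly, with no restriction on clustering. It is characterized by one concave potential and can be approximated by finite linear programs.
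\end{abstract}

\section{Introduction}

In the linear threshold model (LTM) of \citet{Gra78}, an agent adopts a behavior when enough of the agents she observes have done so. Much of the work that followed \citet{KKT03} asks how a planner should start a large cascade. In target set selection the planner buys a set of initial adopters \citep{Che09}. In the least-cost influence problem (LCIP) she may also lower thresholds partially \citep{CGRV15,GRZ20,CDF26}. Both problems are NP-hard, and both take the entire network as input.

A second line of work replaces the network by its statistics. Using the local mean-field approximation of \citet{RCF19}, \citet{MCCF24} and \citet{CMCF26} design seeding and partial incentives through linear programs whose size depends on the agent types and not on the number of agents. Their designs succeed on almost all networks drawn from the configuration model. \citet{CMCF26} point out that they carry no guarantee on a deterministic network, although they perform well in experiments on real, clustered ones.

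This leaves a basic question. Given only the statistics, what budget guarantees the target on \emph{every} large network compatible with them, and can it be found by a computation that does not involve the network?

In this paper, we show that in general it cannot. In the setting of \citet{CMCF26}, namely directed multigraphs with type-dependent costs, this budget is uncomputable (Theorem~\ref{thm:main}). Every algorithmic hierarchy of valid upper bounds fails to converge to it for some statistics. The result holds when all thresholds are at most one. It applies both to a planner who sees only the types and to one who is shown the network and solves the LCIP exactly. The precision is part of the input, so constant-factor approximations are not excluded.

The hard instances contain strong ties, that is, many parallel links between two agents. Our second result solves the problem when all ties are weak. Fix finitely many types with continuous costs, and let degrees and thresholds grow in proportion. The guaranteed budget of the type-based planner then converges to the value of an explicit variational problem (Theorem~\ref{thm:weak}). Clustering, reciprocal links and degree correlations may be arbitrary. If in- and out-degrees coincide, the limit has a closed form as the target tends to full adoption, and knowing the network does not lower it (Corollary~\ref{cor:explicit}).

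The undecidability in Theorem~\ref{thm:main} comes from the theorem of \citet{BCLV24} and \citet{BCV25} on subgroup tests. Other undecidable extremal problems on graphs and hypergraphs were found by \citet{HN11}, \citet{Cso12} and \citet{LL26}. In those problems the input specifies local patterns to be rewarded or forbidden. Here the input only lists degrees, thresholds and prices, and says nothing about who is linked to whom. The main work is to force a structure under this restriction. For this we adapt the encoding of incidences by sums of integers familiar from NP-completeness proofs \citep{GJ79}. Robust influence maximization \citep{HK16} is a different problem, posed on a given finite node set with uncertain influence parameters.

Section~\ref{sec:model} defines the model and the guaranteed costs. Section~\ref{sec:hard} proves that they are uncomputable. Section~\ref{sec:weak} treats weak ties, Section~\ref{sec:explicit} derives explicit designs, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendices.

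\medskip\noindent\textbf{Notation.} We write $\langle p,f\rangle=\sum_w p_wf_w$ and $x_+=\max\{x,0\}$. The all-zero vector is $\mathbf 0$, and vectors are compared entry by entry. A set of finite inputs is \emph{recursively enumerable} if some algorithm halts exactly on its elements.

\section{Dynamics and Intervention}\label{sec:model}

\subsection{The Linear Threshold Model}

A network $\mc N$ is a finite directed multigraph without self-loops, on a node set $\mc V$ of size $n$. Let $A_{ij}$ be the number of links from $i$ to $j$. If $A_{ij}>0$, we say that $i$ \emph{observes} $j$ and is a \emph{follower} of $j$. The network is \emph{simple} if $A_{ij}\le1$ for all $i,j$. Agent $i$ has out-degree $\kappa_i=\sum_jA_{ij}$, in-degree $\delta_i=\sum_jA_{ji}$, a threshold $\rho_i$ in $\{0,\dots,\kappa_i\}$, and a non-decreasing cost function $\gamma_i$ with $\gamma_i(0)=0$.

An intervention is an integer vector $h$ with $\mathbf 0\le h\le\rho$. Starting from $X(0)=\mathbf 0$, the binary states evolve by
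\[
X_i(t+1)=1\quad\Longleftrightarrow\quad\sum\nolimits_jA_{ij}X_j(t)\ge\rho_i-h_i\,.
\]
The trajectory is non-decreasing, and constant from time $n$ on. The final \emph{adoption} is $Y(\mc N,h)=\frac1n\sum_iX_i(n)$. For $\epsilon$ in $(0,1)$, the optimal cost per agent of the LCIP is
\[
\mathrm{OPT}(\mc N,\epsilon)=\min\Big\{\frac1n\sum\nolimits_i\gamma_i(h_i)\ :\ Y(\mc N,h)\ge1-\epsilon\Big\}\,.
\]

\subsection{Agent types and guaranteed costs}

Each agent $i$ has a type $\omega_i$ in a finite set $\Omega$. A type $w$ specifies an in-degree $d_w$, an out-degree $k_w$, a threshold $r_w$ and a cost function $c_w$. A \emph{statistics} consists of these data and a rational probability vector $p$ on $\Omega$ with $\langle p,d\rangle=\langle p,k\rangle$. A network has statistics $p$ if it has $np_w$ agents of each type $w$. Arbitrarily large such networks exist: match the half-links in any way, and remove self-loops by taking two copies of every node and letting all links cross between the copies.

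A \emph{statistical intervention} is a family $\xi_w(u)\ge0$, $0\le u\le r_w$, with $\sum_u\xi_w(u)=p_w$. Its cost is $C(\xi)=\sum_{w,u}\xi_w(u)c_w(u)$. It is implemented by giving each agent of type $w$, independently, the reduction $h_i=u$ with probability $\xi_w(u)/p_w$.

\begin{definition}
Let $\mc C$ be a class of networks with statistics $p$ and unbounded order, and let $\mc C_n$ consist of its members of order $n$. Limits are taken along the $n$ with $\mc C_n\neq\emptyset$. We call $\xi$ \emph{guaranteed} on $\mc C$ if
\[
\lim_{n\to\infty}\ \min_{\mc N\in\mc C_n}\mathbb P\big(Y(\mc N,h)\ge1-\epsilon\big)=1\,.
\]
The \emph{guaranteed costs} under statistical and under full knowledge are
\[
\Jst(\mc C,\epsilon)=\inf\{C(\xi):\xi\text{ guaranteed on }\mc C\}\,,\qquad
\Jfull(\mc C,\epsilon)=\limsup_{n\to\infty}\max_{\mc N\in\mc C_n}\mathrm{OPT}(\mc N,\epsilon)\,.
\]
We write $\Jst(p,\epsilon)$ and $\Jfull(p,\epsilon)$ when $\mc C$ contains all networks with statistics $p$.
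\end{definition}

The realized cost per agent of $\xi$ converges to $C(\xi)$ in probability, so $\Jfull\le\Jst$.

\begin{remark}
The configuration model can be far from the worst case. Let all degrees equal $k$, let a fraction $\eta$ of the agents have threshold $0$, and spread the others evenly over the thresholds $1,\dots,k$. The mean-field map is $z\mapsto\eta+(1-\eta)z$, so the linear program of \citet{CMCF26} prescribes no intervention. On a union of cliques, each containing a single type, adoption then stops at $\eta$.
\end{remark}

\section{Guaranteed intervention in arbitrary networks}\label{sec:hard}

In this section we encode a Turing machine in a set of agent types with threshold one. For such agents an intervention is a set of \emph{seeds}, and seeding an agent of type $w$ has \emph{price} $c_w(1)$. Let $\mc R_j$ be the set of nodes with a directed path to $j$, including $j$. The final set of adopters is the union of the sets $\mc R_j$ over the seeds $j$.

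The prices will be such that, if the machine halts, some network has $|\mc R_j|$ equal to the price of $j$ for all $j$. If it does not halt, a suitable random seeding will gain more adopters than it costs on every admissible network.

\subsection{Subgroup tests}

A \emph{test} consists of a finite set $\mc S$, a finite subset $\mc K$ of the free group on $\mc S$, and a family $\mc D$ of subsets of $\mc K$. When the free group acts on a nonempty finite set, an element $x$ of that set is \emph{accepted} if $\{g\in\mc K:gx=x\}$ belongs to $\mc D$.

\begin{proposition}[\citealp{BCLV24,BCV25}]\label{prop:tests}
There is an algorithm that maps a Turing machine $\mathsf M$ to a test and a rational $\lambda>0$ such that:
\begin{enumerate}
\item[i)] if $\mathsf M$ halts, then in some finite action all elements are accepted;
\item[ii)] otherwise, in every finite action at least a fraction $\lambda$ of the elements is not accepted.
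\end{enumerate}
\end{proposition}

This combines Theorems 7.3 and 7.4 of \citet{BCLV24}, the latter being Theorem 1.1 of \citet{BCV25}. Their tests draw one of finitely many challenges at random. Requiring all challenges of positive probability at once preserves i) and ii) and gives the form above.

From now on $\mathsf M$ is fixed, and \emph{computable} means computable from $\mathsf M$.

\subsection{From tests to agent types}

Let $W$ be a ball around the identity $1$ in the free group that contains $\mc S$ and $\mc K$. Let $W^3$ be the set of products of three elements of $W$. A \emph{label} $\tau$ consists of a \emph{grade} in $\mathbb Z_3$ and a map $\tau:W^3\to\{1,\dots,|W^3|\}$ such that
\begin{equation}\label{eq:label}
\{g\in\mc K:\tau(g)=\tau(1)\}\in\mc D\,.
\end{equation}
One should think of $\tau(g)$ as the color of $gx$ in a coloring of an action. We introduce five families of \emph{kinds}, which describe the pieces of a triangulated action.

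\begin{itemize}
\item A \emph{point} kind is a label $\tau$.
\item A \emph{port} kind is a triple $(\tau,e,\pm)$ with $e\in W$.
\item An \emph{edge} kind is a triple $(\tau,e,\tau')$ with $e\in W$ and $\tau'(1)=\tau(e)$, where the grade of $\tau'$ is that of $\tau$ plus one.
\item A \emph{side} kind is a tuple $(\tau,e,\tau';f,g)$, where $(\tau,e,\tau')$ is an edge kind, $f,g\in W$ and $\tau(gfe)=\tau(1)$.
\item A \emph{face} kind is a set of three side kinds of the form
\[
\{(\tau,e,\tau';f,g),\ (\tau',f,\tau'';g,e),\ (\tau'',g,\tau;e,f)\}\,.
\]
\end{itemize}

Kinds come with sets $\down(\cdot)$ and $\up(\cdot)$ of port or side kinds. For a point kind $\tau$, $\down$ is empty and $\up$ consists of all $(\tau,e,\pm)$. For an edge kind $(\tau,e,\tau')$, $\down=\{(\tau,e,+),(\tau',e,-)\}$ and $\up$ consists of all side kinds that extend it; there is at least one, with $f=1$ and $g=e^{-1}$. For a face kind, $\down$ consists of its three sides. For a port or side kind $u$, $\down(u)=\up(u)=\{u\}$.

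Number the port and side kinds from $1$ to $m$. We may assume $m\ge1$, since otherwise there is no label, no element can be accepted, and $\mathsf M$ does not halt. Let $H=10(m+1)^{m+1}$, and give the $t$-th kind the \emph{code} $H+(m+1)^t$. All codes lie in $[H,1.1H]$. The code of a multiset of kinds is the sum of the codes of its elements. Then
\begin{equation}\label{eq:code}
\text{a multiset with the same code as a set of kinds is equal to that set.}
\end{equation}
Indeed, the code of a set $\Pi$ is less than $(|\Pi|+1)H$, so the multiset has at most $|\Pi|\le m$ elements. Its multiplicities are then the digits, in base $m+1$, of the remainder of its code modulo $H$.

Define the integers
\begin{gather*}
S_2=3,\qquad M_2=(4H+1)(S_2+1),\qquad S_3=6M_2+7,\qquad M_3=(4H+1)(S_3+1),\\
L=M_2+M_3+2,\qquad Q=4M_3,\qquad D_\ell=(2mHQ)^{L+1-\ell}.
\end{gather*}
An agent type is a kind together with a \emph{level} $\ell$, as in the table below. There is one further type, the \emph{anchor}. All thresholds equal one, and the price $s_\ell$ depends only on the level.
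\begin{center}
\begin{tabular}{lll}
level $\ell$ & kinds & price $s_\ell$\\\hline
$0$ & points & $1$\\
$1,\dots,M_2$ & ports & $s_{\ell-1}+1$\\
$M_2+1$ & edges & $2M_2+S_2$\\
$M_2+2,\dots,L-1$ & sides & $s_{\ell-1}+1$\\
$L$ & faces & $3M_3+S_3$\\
$L+1$ & anchor & $2s_L+2$
\end{tabular}
\end{center}
A type of kind $u$ and level $\ell$ has degrees
\[
d=D_\ell\code(\down(u))\,,\qquad k=D_{\ell+1}\code(\up(u))\,,
\]
except that faces have $k=1$, and anchors have $d=2$ and $k=1$. Anchors only serve to give the faces someone to observe. Note that $s_\ell<Q$ for $\ell\le L$, and that for $1\le\ell\le L$
\begin{equation}\label{eq:scale}
\text{fewer than $Q$ nodes of levels $\ge\ell$ have total out-degree less than $D_\ell$.}
\end{equation}
Let $\Delta$ be the largest degree of any type. Let $\mc P$ be the rational polytope of probability vectors $p$ on these types under which anchors and faces have the same mass and
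\begin{equation}\label{eq:balance}
\sum_{w\text{ of level }\ell-1}p_wk_w=\sum_{w\text{ of level }\ell}p_wd_w\,,\qquad\ell=1,\dots,L\,.
\end{equation}
Every rational point of $\mc P$ is a statistics.

\begin{lemma}\label{lem:perfect}
If $\mathsf M$ halts, there is a network with statistics in $\mc P$ in which $|\mc R_j|$ equals the price of $j$ for every node $j$.
\end{lemma}

\begin{proof}
Take an action on a finite set $\mc X$ with all elements accepted. Color $\mc X$ greedily with $|W^3|$ colors so that $x$ and $gx$ have different colors whenever $g\in W^3$ and $gx\ne x$. The points are the pairs $y=(x,z)$ in $\mc X\times\mathbb Z_3$. The label of $y$ has grade $z$ and maps $g$ to the color of $gx$, so it satisfies \eqref{eq:label}. Put $\pi_e(x,z)=(ex,z+1)$.

Above each point, place a path of $M_2$ port nodes for each of its port kinds. For each $y$ and $e$, join the top of the $(e,+)$ path of $y$ and the top of the $(e,-)$ path of $\pi_ey$ to a new edge node. Above this edge, place a path of $M_3$ side nodes for each pair $f,g$ in $W$ with $gfex=x$, and call this path $(y,e;f,g)$. These pairs correspond exactly to the side kinds of the edge. The side paths split into triples
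\[
(y,e;f,g),\qquad(\pi_ey,f;g,e),\qquad(\pi_f\pi_ey,g;e,f)\,,
\]
and we join the tops of each triple to a new face node. Each connection between levels $\ell-1$ and $\ell$ consists of $D_\ell\code(u)$ parallel links directed upward, where $u$ is the port or side kind involved.

Finally, take two copies of this network. For each face, add two anchors that observe each other, and let each copy of the face observe one of them. All degrees are now as prescribed, and \eqref{eq:balance} holds. Below a face lie three side paths, three edges, six port paths and three points, so its set $\mc R_j$ has $1+3M_3+3+6M_2+3=s_L$ nodes. The other levels are immediate.
\end{proof}

\subsection{Uncomputability of the guaranteed costs}

An arbitrary network with statistics in $\mc P$ need not respect the levels. We now single out the nodes that are wired as intended. Let $\mc V_\ell$ be the set of nodes of level $\ell$. Call $M_2+1$ and $L$ the \emph{merge} levels, and the other levels in $\{1,\dots,L\}$ the \emph{split} levels.

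\begin{definition}\label{def:good}
All points are \emph{good}. A node $j$ of level $\ell\in\{1,\dots,L\}$ is good in the following cases, and \emph{bad} otherwise.
\begin{enumerate}
\item[i)] The level $\ell$ is a split level, and $j$ has a single follower $i$, which is a good node of level $\ell-1$. The nodes observed by $i$ have level $\ell$, their kinds are those of $\up(i)$, each taken once, and each of them has $i$ as its only follower.
\item[ii)] The level $\ell$ is a merge level, and $|\mc R_j|=s_\ell$. The followers of $j$ are good nodes of level $\ell-1$, their kinds are those of $\down(j)$, each taken once, and each of them observes only $j$.
\end{enumerate}
\end{definition}

Let $B_\ell$ be the number of bad nodes of level $\ell$, and define the \emph{excess influence}
\[
E_\ell=\sum_{j\in\mc V_\ell}\big(\min\{|\mc R_j|,Q\}-s_\ell\big)\,.
\]
The next lemma shows that bad nodes create excess influence, up to an error caused by the levels below. The one after it shows that bad nodes are unavoidable when $\mathsf M$ does not halt. They are proved in Appendices~\ref{app:rigid} and~\ref{app:decode}.

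\begin{lemma}\label{lem:rigid}
There is a computable integer $C_0\ge1$ such that every network with statistics in $\mc P$ satisfies
\[
E_\ell\ge\frac{B_\ell}{C_0}-C_0\sum_{\ell'<\ell}B_{\ell'}\,,\qquad\ell=1,\dots,L\,.
\]
\end{lemma}

\begin{lemma}\label{lem:decode}
There is a computable rational $\beta$ in $(0,1)$ such that, if $\mathsf M$ does not halt, every network of order $n$ with statistics in $\mc P$ has at least $\beta n$ bad nodes.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix a rational $\epsilon$ in $(0,1)$, and consider the statistics $p$ with thresholds in $\{0,1\}$ and integer costs. Let $J$ be any function such that
\[
\Jfull(p,\epsilon)\le J(p)\le\Jst(p,\epsilon)\,,
\]
where both costs refer to all directed multigraphs with statistics $p$. Then the set of pairs $(p,b)$ with $b$ rational and $J(p)<b$ is not recursively enumerable. In particular, no algorithm takes $p$ and a rational $\eta>0$ and returns $J(p)$ with error at most $\eta$.
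\end{theorem}

\begin{proof}
Let $q_\ell=(4C_0^2)^{-\ell}$, so that $\sum_{\ell'>\ell}q_{\ell'}\le q_\ell/(2C_0^2)$. By Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:weighted}
\sum_{\ell=1}^Lq_\ell E_\ell\ge\frac1{2C_0}\sum_{\ell=1}^Lq_\ell B_\ell\,.
\end{equation}
Put
\[
\beta'=\frac{\beta q_L}{2C_0}\,,\qquad
t=\min\Big\{\frac{\beta'}{2\Delta^{2Q}},\frac{1-\epsilon}{Q+1}\Big\}\,,\qquad
\Gamma=\frac{t\beta'}8\,.
\]
For $p$ in $\mc P$, let $b(p)=t\sum_{\ell=1}^Lq_\ell s_\ell p(\ell)$, where $p(\ell)$ is the mass of level $\ell$. Let $\epsilon_p=1-b(p)-2\Gamma$. The choice of $t$ gives $\epsilon\le\epsilon_p<1$.

\emph{Suppose that $\mathsf M$ does not halt.} Let $p$ be a rational point of $\mc P$. Seed each node of level $\ell\in\{1,\dots,L\}$ independently with probability $tq_\ell$. This statistical intervention costs $b(p)$. Take any network with statistics $p$. Let $\mc R'_j$ consist of the $\min\{|\mc R_j|,Q\}$ nodes of $\mc R_j$ closest to $j$, and let $Z$ be the size of the union of the sets $\mc R'_j$ over the seeds. Every node lies in at most $\Delta^Q$ sets $\mc R'_j$. Bonferroni's inequality, \eqref{eq:weighted} and Lemma~\ref{lem:decode} give
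\[
\mathbb EZ\ge t\sum_{\ell=1}^Lq_\ell\big(s_\ell|\mc V_\ell|+E_\ell\big)-t^2\Delta^{2Q}n\ge\big(b(p)+4\Gamma\big)n\,.
\]
Adding or removing a seed changes $Z$ by at most $Q$, so $\operatorname{Var}Z\le Q^2n$ by the Efron--Stein inequality. The adoption is at least $Z/n$. Hence the intervention is guaranteed for the target $1-\epsilon_p$, and
\begin{equation}\label{eq:no}
\Jst(p,\epsilon_p)\le b(p)\qquad\text{for every rational }p\in\mc P\,.
\end{equation}

\emph{Suppose that $\mathsf M$ halts.} Let $p^*$ be the statistics of the network of Lemma~\ref{lem:perfect}. Since $p^*$ is unknown, we use a finite net. Let $\mc P$ have $v$ vertices. Let $\mc P_0$ be the set of their convex combinations with coefficients that are multiples of $1/\lceil v/\Gamma\rceil$, with $\mc P_0=\emptyset$ if $\mc P=\emptyset$. This set is finite, and it is computable whether or not $\mathsf M$ halts. Write $p^*$ as a convex combination of the vertices, multiply the coefficients by $1-\Gamma$, and round them up to the grid. Their sum stays at most one. Thus some $p$ in $\mc P_0$ equals $(1-\Gamma)p^*+\Gamma\bar p$, with $\bar p$ a rational point of $\mc P$.

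There are therefore arbitrarily large networks with statistics $p$ in which $(1-\Gamma)n$ nodes form separate copies of the network of Lemma~\ref{lem:perfect}. In those copies, the number of adopters is at most the total price paid. Reaching adoption $b(p)+2\Gamma$ then costs at least $b(p)+\Gamma$ per agent, so
\begin{equation}\label{eq:yes}
\Jfull(p,\epsilon_p)\ge b(p)+\Gamma\qquad\text{for some }p\in\mc P_0\,.
\end{equation}

It remains to replace $\epsilon_p$ by $\epsilon$. Let $\theta_p=\epsilon/\epsilon_p\le1$. Define $\tilde p$ by scaling $p$ by $\theta_p$ and giving the remaining mass to a type with $d=k=r=0$. Agents of this type are isolated and adopt for free. So each guaranteed cost at $(\tilde p,\epsilon)$ is $\theta_p$ times its value at $(p,\epsilon_p)$. By \eqref{eq:no} and \eqref{eq:yes},
\[
\mathsf M\text{ does not halt}\quad\Longleftrightarrow\quad J(\tilde p)<\theta_p\big(b(p)+\Gamma\big)\ \text{ for all }p\in\mc P_0\,.
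\]
If the set in the statement were recursively enumerable, so would be the set of machines that do not halt, which is false. An approximation algorithm would enumerate the set by trying smaller and smaller errors, so none exists.
\end{proof}

\begin{remark}
Consider any algorithm that produces, for each $p$, a sequence of valid upper bounds on $J(p)$, for instance from linear or semidefinite programs of growing size. By Theorem~\ref{thm:main}, for some $p$ the infimum of these bounds is strictly larger than $J(p)$. Since the theorem covers every $J$ between the two costs, giving the planner partial information on the network does not remove the obstruction.
\end{remark}

\section{Problem solution for weak ties}\label{sec:weak}

In this section all out-degrees are positive. The \emph{tie strength} of a network is $\max_{i,j}A_{ij}/\kappa_i$. For a simple network it is the inverse of the smallest out-degree.

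Fix a statistics $p$ with positive entries, whose cost functions $c_w$ are defined, continuous and non-decreasing on the intervals $[0,r_w]$. For a positive integer $K$, the \emph{scaled} statistics $p^K$ has the same frequencies, degrees $Kd_w$ and $Kk_w$, thresholds $Kr_w$, and costs $u\mapsto c_w(u/K)$.

A \emph{profile} $F$ assigns to each type $w$ the distribution function $F_w$ of a random variable $U_w$ in $[0,r_w/k_w]$. This variable represents the threshold after the intervention, as a fraction of the out-degree. The cost of $F$ is $C(F)=\sum_wp_w\mathbb E\,c_w(r_w-k_wU_w)$. A \emph{potential} is a concave non-decreasing function $G:[0,1]\to\mathbb R$. Define
\begin{equation}\label{eq:Psi}
\Psi_G(F)=\sum_wp_w\inf_{z\in[0,1]}\Big\{F_w(z)+d_wG\big(F_w(z)\big)-k_wG(z)\Big\}\,,\qquad\Psi(F)=\sup_G\Psi_G(F)\,,
\end{equation}
and
\begin{equation}\label{eq:V}
V(\epsilon)=\inf\{C(F):\Psi(F)\ge1-\epsilon\}\,.
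\end{equation}
The next result shows that a potential certifies a level of adoption on every single network with weak ties.

\begin{proposition}\label{prop:cert}
Take any network with statistics $p$ and tie strength at most $\vartheta$. Let $F$ be a profile, $G$ a potential, and $0<\zeta\le1$. Lower the threshold of each agent $i$ to $\lfloor\kappa_i(U_i-\zeta)_+\rfloor$, where the $U_i$ are independent with distribution functions $F_{\omega_i}$. Then, for every $T\ge1$,
\[
\frac1n\sum_i\mathbb EX_i(T)\ge\Psi_G(F)-\frac{\langle p,d\rangle\big(G(1)-G(0)\big)}T-\Big(\frac2\zeta\Big)^Te^{-\zeta^2/(2\vartheta)}\,.
\]
\end{proposition}

\begin{proof}
Let $P_{ij}=A_{ij}/\kappa_i$. Define $x_i(0)=0$, $z_i(t)=\sum_jP_{ij}x_j(t)$ and $x_i(t+1)=F_{\omega_i}(z_i(t))$. These numbers are non-decreasing in $t$. By concavity, $\sum_i\kappa_iG(z_i(t))\ge\sum_j\delta_jG(x_j(t))$. Hence \eqref{eq:Psi} gives
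\[
n\Psi_G(F)\le\sum_ix_i(t+1)+\sum_i\delta_i\big[G(x_i(t+1))-G(x_i(t))\big]\,.
\]
Averaging over $t=0,\dots,T-1$, we obtain
\[
\frac1n\sum_ix_i(T)\ge\Psi_G(F)-\frac{\langle p,d\rangle(G(1)-G(0))}T\,.
\]

For $t\ge1$, let $I_i(t)$ be the indicator of the event $U_i\le z_i(t-1)$. For fixed $t$ these variables are independent, with means $x_i(t)$. Let $e_t=\max_i\mathbb P(I_i(t)=1,X_i(t)=0)$, so that $e_1=0$. If $I_i(t+1)=1$ and $X_i(t+1)=0$, then $\sum_jP_{ij}X_j(t)<z_i(t)-\zeta$. In that case,
\[
\sum_jP_{ij}I_j(t)<z_i(t)-\frac\zeta2\qquad\text{or}\qquad\sum_jP_{ij}I_j(t)\big(1-X_j(t)\big)>\frac\zeta2\,.
\]
Apply Hoeffding's inequality to the first event, using $\sum_jP_{ij}^2\le\vartheta$, and Markov's inequality to the second. This gives $e_{t+1}\le e^{-\zeta^2/(2\vartheta)}+2e_t/\zeta$, whence $e_T\le(2/\zeta)^Te^{-\zeta^2/(2\vartheta)}$. The claim follows from $\mathbb EX_i(T)\ge x_i(T)-e_T$.
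\end{proof}

We next show that potentials are also necessary. Let $\eta$ be the inverse of a positive integer. Let $F^\eta$ be the profile given by
\[
F^\eta_w(z)=\eta+(1-\eta)F_w(z+2\eta)\,,\qquad z\ge0\,.
\]
Put $\bar c=\max_wc_w(r_w)$ and $\bar k=\max_wk_w$. Let $\varpi$ be a common non-decreasing modulus of continuity of the costs, and let $\mathrm{err}(\eta)=\eta\bar c+\varpi(2\eta\bar k)$. Then
\begin{equation}\label{eq:boost}
C(F^\eta)\le C(F)+\mathrm{err}(\eta)\,,\qquad\Psi(F^\eta)\ge\eta+(1-\eta)\Psi(F)\,.
\end{equation}
The second inequality follows by using the potential $(1-\eta)G$ for $F^\eta$, since $F^\eta\ge\eta+(1-\eta)F\ge F$.

Let $\mc Z=\{0,\eta,2\eta,\dots,1\}$, and call the pairs $v=(w,z)$ in $\Omega\times\mc Z$ \emph{groups}. Given numbers $x_v$ in $[0,1]$, let $\Lambda(x)$ be the minimum of $\sum_v\mu_vx_v$ over the non-negative $\mu_v$ and $\nu_{vv'}$ that satisfy, for every group $v=(w,z)$,
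\begin{equation}\label{eq:LP}
\sum_{z'}\mu_{(w,z')}=p_w\,,\quad\sum_{v'}\nu_{vv'}=k_w\mu_v\,,\quad\sum_{v'}\nu_{v'v}=d_w\mu_v\,,\quad\sum_{v'}\nu_{vv'}(x_{v'}-z)\le0\,.
\end{equation}
Here $\mu_v$ is the mass of group $v$, and $\nu_{vv'}$ is the mass of links from $v$ to $v'$. This linear program is feasible, since all the mass can be placed at $z=1$.

\begin{lemma}\label{lem:dual}
If $F_w(z)\le x_{(w,z)}\le\eta+(1-\eta)F_w(z+\eta)$ for every group, then $\Psi(F)\le\Lambda(x)\le\Psi(F^\eta)$.
\end{lemma}

\begin{proof}
Write $z_v$ for the second entry of $v$. For every feasible $(\mu,\nu)$ and every potential $G$,
\[
\Psi_G(F)\le\sum_v\mu_vx_v+\sum_{v,v'}\nu_{vv'}\big[G(x_{v'})-G(z_v)\big]\le\sum_v\mu_vx_v\,,
\]
where the last step uses Jensen's inequality and the last constraint in \eqref{eq:LP}. This proves the first inequality.

By linear programming duality, there are numbers $\alpha_w,a_v,b_v$ and $s_v\ge0$ with $\langle p,\alpha\rangle=\Lambda(x)$ such that, for all $v=(w,z)$ and $v'$,
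\[
\alpha_w\le x_v+d_wb_v-k_wa_v\,,\qquad b_{v'}\le a_v+s_v(x_{v'}-z_v)\,.
\]
The function $G(z)=\min_v\{a_v+s_v(z-z_v)\}$ is a potential, with $G(x_v)\ge b_v$ and $G(z_v)\le a_v$. Given $w$ and $z$ in $[0,1]$, let $v=(w,z_v)$, where $z_v$ is $z$ rounded up to $\mc Z$. Then $F_w^\eta(z)\ge x_v$ and $G(z)\le G(z_v)$. The infimum for type $w$ in $\Psi_G(F^\eta)$ is therefore at least $\alpha_w$.
\end{proof}

\begin{lemma}\label{lem:realize}
For every $\eta$ there is $K_0$ with the following property. Let $K\ge K_0$, let $\xi$ be guaranteed on the simple networks with statistics $p^K$, and let $F_w$ be the distribution function of $(\rho_i-h_i)/\kappa_i$ for an agent of type $w$ under $\xi$. Then $\Psi(F^\eta)\ge1-\epsilon$.
\end{lemma}

\begin{proof}
For each group $v=(w,z)$, choose a rational $x_v$ with
\[
\tfrac\eta2+\big(1-\tfrac\eta2\big)F_w(z+\eta)\le x_v\le\eta+(1-\eta)F_w(z+\eta)\,.
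\]
By Lemma~\ref{lem:dual}, it suffices to prove that $\Lambda(x)\ge1-\epsilon$. We construct large simple networks on which the adoption is at most $\Lambda(x)$ with probability tending to one.

Take a rational optimal solution of \eqref{eq:LP}, with common denominator $n_0$. Create $n_0\mu_v$ nodes in group $v$, each with \emph{mark} $x_v$, and $Kn_0\nu_{vv'}$ links from group $v$ to group $v'$. Distribute the links entering a group evenly among its nodes. Sort the links leaving it by the mark of their head, and deal them to its nodes in cyclic order. The sums of head marks of two nodes in the group then differ by at most one. In group $(w,z)$, each of these sums is thus at most $Kk_wz+1$.

To remove loops and parallel links, number the links from $1$ to $l$ and replace each node $i$ by copies $(i,u)$, $u\in\mathbb Z_{l+1}$. If link $e$ goes from $i$ to $j$, join $(i,u)$ to $(j,u+e)$ for all $u$. Call the resulting simple network the \emph{base}, and write $x_i$ for the mark of a base node $i$. The average mark is $\Lambda(x)$.

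For a base node $i$ in group $(w,z)$, take one independent Bernoulli variable of mean $x_j$ for each link $(i,j)$. Let $f_i$ be the probability that their sum reaches an independent threshold drawn according to $\xi$. By Hoeffding's inequality, for $K>1/\eta$,
\[
f_i\le q+(1-q)F_w(z+\eta)\,,\qquad q=e^{-2K(\eta-1/K)^2}\,.
\]
Choose $K_0>1/\eta$ so that $q<\eta/2$ for $K\ge K_0$. Then $f_i<x_i$ whenever $x_i<1$.

Now replace each base node by a fiber of $N$ nodes, and each base link by an independent uniform matching between the two fibers. The result is simple and has statistics $p^K$. We expose the matchings along the cascade, as is customary for the configuration model \citep{Ami10}. For each base link $(i,j)$, draw an independent uniform ordering of the fiber of $i$. Process the adopters one at a time, and match the $u$-th processed node of the fiber of $j$ to the $u$-th node in that ordering. A node adopts when its links to processed nodes reach its threshold. When no unprocessed adopter is left, complete the matchings uniformly.

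Let $\mc A_i$ be the set of nodes in the fiber of $i$ whose threshold is at most the number of links $(i,j)$ in whose ordering they have rank at most $Nx_j$. The ratio $|\mc A_i|/N$ has mean $f_i+O(1/N)$ and variance $O(1/N)$. So, with probability tending to one, $|\mc A_i|\le Nx_i$ for all $i$. As long as each fiber $j$ has at most $Nx_j$ processed nodes, all adopters lie in the sets $\mc A_i$. On the event above, this condition therefore persists until the cascade ends, and the adoption is at most $\Lambda(x)$. Averaging over the matchings gives, for each $N$, a deterministic network with the required property.
\end{proof}

Call a profile a \emph{grid profile} if each $U_w$ takes values in $\mc Z$ with probabilities in $\mc Z$. Let $V_\eta(\epsilon)$ be the least cost of a grid profile such that $\Lambda(x)\ge1-\epsilon$ for $x_{(w,z)}=F_w(z)$. It is found by solving finitely many finite linear programs.

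\begin{theorem}\label{thm:weak}
Let $p$ be a statistics with positive out-degrees and continuous costs as above, and let $0<\epsilon<1$. For each $K$, let $\mc C^K$ be a class of networks with statistics $p^K$ that contains all the simple ones. Assume that its members have tie strength at most $\vartheta_K$, where $\vartheta_K\to0$. Then:
\begin{enumerate}
\item[i)] $\lim_{K\to\infty}\Jst(\mc C^K,\epsilon)=V(\epsilon)$;
\item[ii)] $|V(\epsilon)-V_\eta(\epsilon)|\le\mathrm{err}(\eta)$ for every $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) For large $K$, Lemma~\ref{lem:realize} and \eqref{eq:boost} show that every $\xi$ guaranteed on $\mc C^K$ satisfies $V(\epsilon)\le C(\xi)+\mathrm{err}(\eta)$. Letting $\eta\to0$, the lower limit is at least $V(\epsilon)$.

Conversely, let $\Psi(F)\ge1-\epsilon$. By \eqref{eq:boost}, there are $G$ and $T$ such that
\[
\Psi_G(F^\eta)-\langle p,d\rangle\big(G(1)-G(0)\big)/T>1-\epsilon\,.
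\]
Apply Proposition~\ref{prop:cert} to $p^K$, with profile $F^\eta$, potential $G/K$ and $\zeta=\eta$. For large $K$, the expected adoption at time $T$ exceeds $1-\epsilon$ by a margin that is uniform over $\mc C^K$. For fixed $K$ and $T$, each threshold affects boundedly many states at time $T$, so the variance of this adoption is $O(1/n)$. The intervention is therefore guaranteed. Its cost is at most $C(F)+\mathrm{err}(\eta)+\varpi(\eta\bar k+1/K)$. Let $K\to\infty$, then $\eta\to0$, and optimize over $F$.

ii) If a grid profile $F$ has $\Lambda(x)\ge1-\epsilon$, then $F^\eta$ is feasible in \eqref{eq:V} by Lemma~\ref{lem:dual}. Hence $V\le V_\eta+\mathrm{err}(\eta)$. Conversely, let $F$ be feasible in \eqref{eq:V}. Round each $U_w$ down to $\mc Z$, and then round the values of its distribution function up to $\mc Z$. This gives a grid profile $F'\ge F$ of cost at most $C(F)+\mathrm{err}(\eta)$. Since $\Psi$ is monotone, Lemma~\ref{lem:dual} shows that $F'$ is feasible for $V_\eta$.
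\end{proof}

\section{Explicit designs}\label{sec:explicit}

Linear potentials already give useful interventions. They are asymptotically optimal when in- and out-degrees coincide, as they do in undirected networks, and the target tends to full adoption.

\begin{corollary}\label{cor:explicit}
Assume the setting of Theorem~\ref{thm:weak}.
\begin{enumerate}
\item[i)] If $d_w\ge1$ and $d_w(1-F_w(z))\le k_w(1-z)$ for all $w$ and all $z$ in $[0,1]$, then $V(\epsilon)\le C(F)$.
\item[ii)] If $d_w=k_w$ for all $w$, let $V_0=\sum_w\frac{p_w}{k_w}\int_0^{r_w}c_w(u)\,\mathrm du$. Then
\[
V_0-\epsilon\bar c\le\liminf_{K\to\infty}\Jfull(\mc C^K,\epsilon)\le V(\epsilon)\le V_0\,.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
i) Take $G(z)=z/\eta$, and note that $1-F_w^\eta\le(1-\eta)(1-F_w)$. For the profile $F^\eta$, the expression in braces in \eqref{eq:Psi} is at least
\[
F_w(z)+\frac{d_w-k_w}\eta+\frac{k_w(1-z)-(1-\eta)d_w(1-F_w(z))}\eta\ge1+\frac{d_w-k_w}\eta\,.
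\]
Since $\langle p,d\rangle=\langle p,k\rangle$, we get $\Psi(F^\eta)\ge1$. Now let $\eta\to0$.

ii) Let $U_w$ be the minimum of $r_w/k_w$ and a uniform variable on $[0,1]$. This profile satisfies i) and costs $V_0$. The middle inequality follows from Theorem~\ref{thm:weak}. For the lower bound, take a union of cliques, each consisting of $Kk_w+1$ agents of a single type $w$. The $u$-th adopter in a clique needs a reduction of at least $Kr_w-u+1$. A clique with $u'$ non-adopters thus costs at least $\sum_{u=1}^{Kr_w}c_w(u/K)-u'\bar c$. Sum over the cliques, divide by $n$, and let $K\to\infty$.
\end{proof}

The design in ii) truncates the uniform thresholds of \citet{KKT03}. The value $V_0$ is the large-degree form of bounds that \citet{ABW10} and \citet{CGRV15} obtained for a planner who knows the network. For majority thresholds and $c_w(u)=u$, the choices made in the Epinions experiment of \citet{CMCF26}, it equals $\langle p,k\rangle/8$. Part i) shows how unequal degrees change the design: agents with $d_w\le k_w-r_w$ can be left untouched, while agents with $d_w>k_w$ are seeded with probability at least $1-k_w/d_w$.

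\section{Conclusion}\label{sec:concl}

We have studied the budget that guarantees a cascade on all large networks with given statistics. On directed multigraphs it is uncomputable, under both statistical and full knowledge, even for thresholds at most one. When all ties are weak, the limiting budget under statistical knowledge is given by \eqref{eq:V}, whatever the clustering of the network.

Two questions remain open. Our reduction uses parallel links, and we do not know whether Theorem~\ref{thm:main} holds for simple networks. The gap in the reduction also depends on the instance, and we do not know whether the guaranteed costs can be computed within a constant factor.

\begin{thebibliography}{99}

\bibitem[Ackerman et~al.(2010)]{ABW10}
E.~Ackerman, O.~Ben-Zwi, and G.~Wolfovitz. Combinatorial model and bounds for target set selection. \emph{Theoretical Computer Science}, 411:4017--4022, 2010.

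\bibitem[Amini(2010)]{Ami10}
H.~Amini. Bootstrap percolation and diffusion in random graphs with given vertex degrees. \emph{Electronic Journal of Combinatorics}, 17:R25, 2010.

\bibitem[Bowen et~al.(2024)]{BCLV24}
L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.

\bibitem[Bowen et~al.(2025)]{BCV25}
L.~Bowen, M.~Chapman, and T.~Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.

\bibitem[Chen(2009)]{Che09}
N.~Chen. On the approximability of influence in social networks. \emph{SIAM Journal on Discrete Mathematics}, 23:1400--1415, 2009.

\bibitem[Cianfanelli et~al.(2026)]{CMCF26}
L.~Cianfanelli, S.~Messina, G.~Como, and F.~Fagnani. Optimal interventions on the linear threshold model in large-scale networks. arXiv:2605.11337, 2026.

\bibitem[Como et~al.(2026)]{CDF26}
G.~Como, S.~Durand, and F.~Fagnani. Intervention problems in the linear threshold model: A general formulation and new results. arXiv:2609.17146, 2026.

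\bibitem[Cordasco et~al.(2015)]{CGRV15}
G.~Cordasco, L.~Gargano, A.~A. Rescigno, and U.~Vaccaro. Optimizing spread of influence in social networks via partial incentives. In \emph{Structural Information and Communication Complexity}, LNCS 9439. Springer, 2015.

\bibitem[Cs\'oka(2012)]{Cso12}
E.~Cs\'oka. An undecidability result on limits of sparse graphs. \emph{Electronic Journal of Combinatorics}, 19(2):P21, 2012.

\bibitem[Garey and Johnson(1979)]{GJ79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Granovetter(1978)]{Gra78}
M.~Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology}, 83:1420--1443, 1978.

\bibitem[G\"unne\c{c} et~al.(2020)]{GRZ20}
D.~G\"unne\c{c}, S.~Raghavan, and R.~Zhang. Least-cost influence maximization on social networks. \emph{INFORMS Journal on Computing}, 32:289--302, 2020.

\bibitem[Hatami and Norine(2011)]{HN11}
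H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24:547--565, 2011.

\bibitem[He and Kempe(2016)]{HK16}
X.~He and D.~Kempe. Robust influence maximization. In \emph{Proceedings of KDD}, 2016. arXiv:1602.05240.

\bibitem[Kempe et~al.(2003)]{KKT03}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146, 2003.

\bibitem[Li and Liu(2026)]{LL26}
H.~Li and X.~Liu. Turing universality, computability, and incompleteness in hypergraph Tur\'an theory. arXiv:2609.04295, 2026.

\bibitem[Messina et~al.(2024)]{MCCF24}
S.~Messina, L.~Cianfanelli, G.~Como, and F.~Fagnani. Optimal seeding in large-scale super-modular network games. \emph{IEEE Control Systems Letters}, 8:1811--1816, 2024.

\bibitem[Rossi et~al.(2019)]{RCF19}
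W.~S. Rossi, G.~Como, and F.~Fagnani. Threshold models of cascades in large-scale networks. \emph{IEEE Transactions on Network Science and Engineering}, 6:158--172, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

We first record three consequences of Definition~\ref{def:good}.
\begin{enumerate}
\item[(a)] If $i$ is a good node of level $\ell$, then $|\mc R_i|=s_\ell$, and the other nodes of $\mc R_i$ are good and of lower level.
\item[(b)] A good node of level $M_2$ is the top of a path of $M_2$ ports of its own kind. A good node of level $L-1$ is the top of a path of $M_3$ sides of its own kind. Paths with distinct tops are disjoint, because each node below the top observes only the next one.
\item[(c)] Let $\ell$ be a merge level and $j\in\mc V_\ell$. Let $\mc I$ consist of good nodes of level $\ell-1$, one for each kind in $\down(j)$. Then $|\bigcup_{i\in\mc I}\mc R_i|\ge s_\ell-1$.
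\end{enumerate}
For an edge, the union in (c) contains two disjoint port paths and two points of different grades. For a face, it contains three disjoint side paths, three edges of different kinds, six disjoint port paths, and a point of each grade. This proves (c). It also shows that a good face lies above exactly three points.

Fix $\ell$, and let $B=\sum_{\ell'<\ell}B_{\ell'}$. Call a node \emph{tainted} if it is bad and of level below $\ell$, or if it has level at least $\ell$ and a follower of level at most $\ell-2$. By \eqref{eq:balance}, as many links leave the levels $\le\ell-2$ as enter the levels $\le\ell-1$. Every link into a good node of level $\le\ell-1$ comes from a level $\le\ell-2$. So at most $\Delta B$ links go from the levels $\le\ell-2$ to the levels $\ge\ell$, and at most $(1+\Delta)B$ nodes are tainted.

A node $j\in\mc V_\ell$ with $|\mc R_j|<Q$ is \emph{spoiled} if $\mc R_j$ contains a tainted node, and \emph{small} otherwise. A spoiled node is reached from a tainted one by a path of length less than $Q$. Hence the number $N_{\rm sp}$ of spoiled nodes satisfies
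\begin{equation}\label{eq:spoiled}
N_{\rm sp}\le(1+\Delta)\Delta^QB\,.
\end{equation}
For a small node $j$, let $\mc U_j$ be the set of nodes of $\mc R_j$ of level at least $\ell$, and let $\mc I_j$ be the set of those of level $\ell-1$. The nodes of $\mc I_j$ are good, all followers of $j$ lie in $\mc U_j\cup\mc I_j$, and $\mc R_j$ is the disjoint union of $\mc U_j$ and $\bigcup_{i\in\mc I_j}\mc R_i$. By \eqref{eq:scale},
\begin{equation}\label{eq:absorb}
\sum_{i\in\mc I_j}A_{ij}>\delta_j-D_\ell\,.
\end{equation}

\medskip\noindent\emph{Split levels.} For a small node $j$, \eqref{eq:absorb} implies that $\mc I_j$ is nonempty. By (a), $|\mc R_j|\ge s_{\ell-1}+1=s_\ell$, with equality only if $\mc U_j=\{j\}$ and $|\mc I_j|=1$. Call $j$ \emph{tight} if it is small and equality holds. A tight node has a single follower, which is good and of level $\ell-1$. Let $N$ be the number of nodes of $\mc V_\ell$ that are not tight. Each of them contributes at least $1$ to $E_\ell$ if it is not spoiled, and at least $-Q$ otherwise. Thus
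\[
E_\ell\ge N-(Q+1)N_{\rm sp}\,.
\]
By \eqref{eq:balance}, at most $\Delta N$ of the links leaving level $\ell-1$ end outside the tight nodes. Hence, for all but $\Delta^2N$ tight nodes $j$, the follower $i$ of $j$ observes only tight nodes. In that case $\kappa_i$ is the sum of their in-degrees. By \eqref{eq:code}, their kinds are those of $\up(i)$, each taken once, and $j$ is good. Therefore $B_\ell\le(1+\Delta^2)N$, and the claim follows from \eqref{eq:spoiled}.

\medskip\noindent\emph{Merge levels.} Let $a=2$ for edges and $a=3$ for faces, so that $s_\ell=aM_a+S_a$. Out-degrees at level $\ell-1$ lie in $[HD_\ell,1.1HD_\ell]$, and in-degrees at level $\ell$ lie in $[aHD_\ell,4HD_\ell]$. By \eqref{eq:absorb}, every small node has $|\mc I_j|\ge a$. Call $j$ \emph{lean} if it is small and $|\mc I_j|=a$. Call a node of $\mc V_\ell$ \emph{heavy} if it is neither lean nor spoiled, and let $N_{\rm h}$ be the number of heavy nodes. By (b) and the inequality $Q\ge(a+1)M_a$, each heavy node contributes at least $(a+1)M_a-s_\ell=M_a-S_a$ to $E_\ell$.

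If $j$ is lean and $i\in\mc I_j$, then \eqref{eq:absorb} gives
\[
A_{ij}>\big(aH-1-1.1(a-1)H\big)D_\ell\ge(0.8H-1)D_\ell\ge\kappa_i/2\,.
\]
So the sets $\mc I_j$ of the lean nodes are pairwise disjoint. Define the \emph{slack} of a lean node as $\sum_{i\in\mc I_j}\kappa_i-\delta_j$. It is a multiple of $D_\ell$ and exceeds $-D_\ell$, so it is non-negative. By disjointness and \eqref{eq:balance}, the sum of all slacks is at most the total in-degree of the heavy and spoiled nodes. The number $N_+$ of lean nodes with positive slack therefore satisfies
\begin{equation}\label{eq:slack}
N_+\le4H(N_{\rm h}+N_{\rm sp})\,.
\end{equation}
By (b), each of these nodes has $|\mc R_j|\ge aM_a$ and contributes at least $-S_a$ to $E_\ell$.

Now let $j$ be lean with zero slack. By \eqref{eq:code}, the kinds in $\mc I_j$ are those of $\down(j)$, and (c) gives $|\mc R_j|\ge s_\ell-1+|\mc U_j|\ge s_\ell$. If $|\mc R_j|=s_\ell$, then $\mc U_j=\{j\}$. All links into $j$ then come from $\mc I_j$ and exhaust the out-degrees of its nodes, so $j$ is good. Hence each of the $N_0$ bad lean nodes with zero slack contributes at least $1$.

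Since $M_a-S_a=4H(S_a+1)+1$, adding the contributions and using \eqref{eq:slack} gives
\begin{align*}
E_\ell&\ge(M_a-S_a)N_{\rm h}-S_aN_++N_0-QN_{\rm sp}\\
&\ge N_{\rm h}+N_++N_0-\big(Q+4H(S_a+1)\big)N_{\rm sp}\ \ge\ B_\ell-2QN_{\rm sp}\,.
\end{align*}
The last step uses $B_\ell\le N_{\rm h}+N_++N_0+N_{\rm sp}$. The claim again follows from \eqref{eq:spoiled}. \qed

\section{Proof of Lemma \ref{lem:decode}}\label{app:decode}

Let $B$ be the total number of bad nodes. Below, $O(B)$ denotes a quantity bounded by $B$ times a computable constant. By the definition of $\mc P$, $|\mc V_\ell|\le\Delta|\mc V_{\ell-1}|$ for all $\ell\ge1$, so $|\mc V_0|\ge n/\Delta^{L+2}$. We construct an action of the free group on $\mc V_0$ in which only $O(B)$ points are not accepted. Proposition~\ref{prop:tests}~ii) then gives $\lambda|\mc V_0|\le O(B)$, which proves the lemma.

A good edge of kind $(\tau,e,\tau')$ lies above two points: its \emph{tail}, with label $\tau$, and its \emph{head}, with label $\tau'$. By Definition~\ref{def:good}, for each $e\in W$ a point is the tail of at most one good edge with middle entry $e$, and the head of at most one. These edges thus define a partial injection from tails to heads. Extend it to a permutation $\pi_e$ of $\mc V_0$.

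Call a node \emph{exceptional} if it is bad, or if it has level $\ell<L$ and observes some node that is not a good node of level $\ell+1$. All links into good nodes of level $\ell+1$ come from level $\ell$. So, by \eqref{eq:balance}, at most $(1+\Delta)B$ nodes are exceptional. Call a point \emph{regular} if no path of length at most $L$ starting from it meets an exceptional node. All but $O(B)$ points are regular.

Let $\tau_y$ be the label of a point $y$, and call $\tau_y(1)$ its \emph{color}. If $y$ is regular, then for all $e,f,g\in W$:
\begin{enumerate}
\item[(d)] the color of $\pi_ey$ is $\tau_y(e)$;
\item[(e)] if $\tau_y(gfe)=\tau_y(1)$, then $\pi_g\pi_f\pi_ey=y$.
\end{enumerate}
Indeed, the port path of kind $(\tau_y,e,+)$ leads from $y$ to a good edge of some kind $(\tau_y,e,\tau')$, and $\tau'(1)=\tau_y(e)$. This proves (d). Under the assumption of (e), this edge has a side path of kind $(\tau_y,e,\tau';f,g)$, which leads to a good face. The three edges below that face have middle entries $e,f,g$, and their tails have consecutive grades. The face lies above only one point of each grade, so the head of each edge is the tail of the next. This proves (e).

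For permutations of $\mc V_0$, write $\pi\approx\pi'$ if they differ on $O(B)$ points. This relation is preserved by inverses and by products of bounded length. By (e), $\pi_g\pi_f\pi_e\approx\mathrm{id}$ whenever $gfe=1$. Hence $\pi_1^3\approx\mathrm{id}$. Moreover, if $e$, $f$ and $fe$ belong to $W$, then
\[
\pi_f\pi_e\approx\big(\pi_{(fe)^{-1}}\big)^{-1}\approx\pi_1\pi_{fe}\approx\pi_{fe}\pi_1\,.
\]
In particular, $\pi_1\pi_g\approx\pi_g\pi_1$ for all $g\in W$. Put $\sigma_g=\pi_1^2\pi_g$. Then $\sigma_1\approx\mathrm{id}$ and
\[
\sigma_f\sigma_e\approx\pi_1^4\pi_f\pi_e\approx\pi_1^5\pi_{fe}\approx\sigma_{fe}\,.
\]
Let each generator $s\in\mc S$ act on $\mc V_0$ by $\sigma_s$. Its inverse acts by $\sigma_s^{-1}\approx\sigma_{s^{-1}}$. By induction on the word length, every $g\in W$ acts as $\sigma_g$ on all but $O(B)$ points.

Consequently, all but $O(B)$ points $y$ have the following property: for every $g\in\mc K$, we have $gy=\sigma_gy$, and the points $y$, $\pi_gy$ and $\pi_1\pi_gy$ are regular. Take such a point and $g\in\mc K$. If $\tau_y(g)=\tau_y(1)$, then $gy=\pi_1\pi_1\pi_gy=y$ by (e). Otherwise, three applications of (d) show that $gy$ has color $\tau_y(g)\ne\tau_y(1)$, so $gy\ne y$. Thus
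\[
\{g\in\mc K:gy=y\}=\{g\in\mc K:\tau_y(g)=\tau_y(1)\}\,,
\]
and $y$ is accepted by \eqref{eq:label}. \qed

\end{document}
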